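# The Primal-Dual Method is Universal for Learning Augmented Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamas, Maggiori and Svensson proposed a recipe for online covering with predictions: run the primal-dual algorithm, and let a predicted solution set the rates at which the variables grow. We prove that this recipe can simulate every online algorithm. Take any algorithm for fractional set cover or for covering linear programs, with any advice given in advance, and let $\rho(X)$ be its competitive ratio on the instances with optimal solution $X$. Then there is a prediction, fixed before the input arrives, with which a primal-dual algorithm has ratio $(1+\varepsilon)\rho(X)+O(\log\frac1\varepsilon)$ for all $X$ simultaneously. The proof rests on an analogue of Kraft's inequality for online covering. As consequences, we determine the value of every family of predicted solutions up to a lower-order term, and we show that a nearly optimal prediction can be learned from a number of samples equal to the row sparsity.

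## 1 Introduction

An online algorithm must commit to decisions before it has seen the whole input. Learning augmented algorithms [16, 17] receive a prediction to help with these decisions. They are asked to be *consistent*, meaning good when the prediction is right, and *robust*, meaning acceptable when it is wrong. A designer may want much more than these two numbers. There may be several predictions, trusted to different degrees, or a preferred measure of error, or a distribution learned from past instances. Each such demand has so far needed its own algorithm and its own lower bound. For covering problems, we ask which demands can be met at all, and whether a single method meets them.

**The Primal-Dual method with predictions.** The online primal-dual method [1, 7] is $O(\log d)$-competitive for covering programs with at most $d$ variables per constraint [14]. Bamas, Maggiori and Svensson [5] introduced its learning augmented form (PDLA), in which predicted variables grow faster than the others. For set cover they obtained consistency $O(\frac1{1-\lambda})$ and robustness $O(\log\frac d\lambda)$. They proved optimality of their trade-off for ski rental, and asked whether the method gives tight trade-offs for further problems.

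Grigorescu et al. [11] extended PDLA to general covering programs and fractional advice. Anand et al. [3] obtained ratio $O(\log k)$ against $k$ predictions, and showed this to be tight for the worst choice of predictions. Other works predict the requests [2] or a dual solution [8]. To our knowledge, all earlier lower bounds concern specially constructed predictions, and so do not say what is achievable with a given one.

**Preliminary notions.** There are $m$ variables with known costs $w_i>0$, and a known integer $d\ge2$. An instance $\mathcal I$ is a finite sequence of constraints $a\cdot x\ge1$, where $a\ge0$ has between $1$ and $d$ nonzero entries. An algorithm starts from $x=0$ and raises variables after each arrival to satisfy the new constraint. Its cost $c_{\mathcal{ALG}}(\mathcal I)$ is the final value of $w\cdot x$.

In the *LP model*, a *solution* is a vector $X\in\mathbb R^m_{\ge0}$. In the *set cover model*, rows and solutions are restricted to $\{0,1\}^m$, so variables are sets and constraints are elements. The algorithm's vector $x$ is fractional in both models, and Sections 2 and 3 apply to both.

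Algorithms may be randomized and computationally unbounded. Advice received before the first constraint is regarded as part of the algorithm. The *guarantee* of an algorithm is the function
$$B_{\mathcal{ALG}}(X)=\sup\{\mathbb E\,c_{\mathcal{ALG}}(\mathcal I): X\text{ is feasible for }\mathcal I\}.$$
Appending the constraints $x_i\ge X_i$, for $X_i>0$, makes $X$ the unique optimum and cannot lower the cost. Hence $B_{\mathcal{ALG}}(X)\ge w\cdot X$, and $B_{\mathcal{ALG}}(X)/(w\cdot X)$ is exactly the competitive ratio on instances with optimum $X$. Consistency bounds this ratio at the predicted solution, robustness bounds it everywhere, and smoothness bounds it in terms of the distance to the predicted solution. All $O(\cdot)$ terms hide absolute constants.

**Our contributions.** We give one PDLA algorithm with the following property (Theorem 1). For every algorithm $\mathcal{ALG}$ there is a prediction such that
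$$B_{\mathcal{PDLA}}(X)\le(1+O(\varepsilon))\,B_{\mathcal{ALG}}(X)+O\!\left(\ln\tfrac1\varepsilon\right)w\cdot X\qquad\text{for all }X. \tag{1}$$
The prediction is an increasing family of fractional solutions and does not depend on the instance. The algorithm remembers only its primal solution and its dual value. Thus PDLA attains every achievable guarantee up to an absolute constant factor, and with the right leading constant for large ratios.

We derive two consequences. The best cost achievable against an arbitrary family of predicted solutions is, up to a lower-order term, an explicit entropy (Theorem 4). The average of $d$ sampled solutions is nearly as useful as full knowledge of their distribution, however large $m$ is (Theorem 5).

We also prove universality in two variants. When elements may be skipped at a penalty, the characterization is exact (Theorem 6). For deterministic integral set cover, it holds within a factor $8$ (Theorem 7).

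Upper bounds of entropy type are familiar. Our loss function is essentially the potential of [3], relative entropy drives the analysis in [13], and Kesselheim et al. [15] bound a Bayesian algorithm through Doob's $L\log L$ inequality. The main new ingredient is a converse valid for *every* distribution over solutions (Lemma 3). We pass from distributions to a single prediction as in the redundancy-capacity theorem of source coding [9]. The conclusion is similar in spirit to the universality of mirror descent in online learning [18].

The scope of (1) has two limits. Its additive term leaves the exact constant open when the ratio is $O(1)$. Also, guarantees range over all $d$-sparse instances, so we do not simulate gains that come from knowing which constraints can arrive.

## 2 A universal PDLA method

**Predictions and their loss.** A *prediction* is a coordinatewise nondecreasing map $q:[0,\infty)\to\mathbb R^m_{\ge0}$ with $w\cdot q(b)\le b$. One should read $q(b)$ as the solution recommended for budget $b$. A single vector $q\neq0$ is identified with the prediction $b\mapsto\min\{1,b/(w\cdot q)\}\,q$, and the zero vector with the zero map.

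Write $\ln^+z=\max\{0,\ln z\}$. The *loss* of a vector $q\ge0$ on a solution $X$ is
$$\ell(X,q)=\sum_{i:X_i>0}w_iX_i\ln^+\frac{X_i}{q_i+X_i/d}.$$
For set cover this is a cost-weighted logarithmic loss, capped at $\ln d$ per unit of cost. For a finitely supported distribution $\pi$ over solutions, with mean $\mu$, define the *entropy*
$$H(\pi)=\mathbb E_{X\sim\pi}\,\ell(X,\mu).$$

**PDLA for covering.** Algorithm 1 is the classical rule in continuous time [4, 14], and Algorithm 2 is its learning augmented version. The current dual value is $Y=\sum_jy_j$. All variables start at zero.

> **Algorithm 1: Primal-Dual for covering.**
> When constraint $j$ arrives with row $a$, while $a\cdot x<1$:
> - *Primal update.* Raise each $x_i$ with $a_i>0$ at rate $(a_ix_i+1/d)/w_i$.
> - *Dual update.* Raise $y_j$ at rate $1$.

> **Algorithm 2: PDLA for covering.** Input: $\varepsilon\in(0,\frac12]$ and a prediction $q$.
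> When constraint $j$ arrives with row $a$, while $a\cdot x<1$:
> - *Primal update.* Raise each $x_i$ with $a_i>0$ at rate $\big(a_i\max\{x_i,\ \varepsilon^2q_i(Y/\varepsilon)\}+\varepsilon/d\big)/w_i$.
> - *Dual update.* Raise $y_j$ at rate $1$.

**Algorithm intuition.** In Algorithm 1, a useful variable may have to double about $\log d$ times, and each doubling is paid for. In Algorithm 2, a predicted variable grows as if it already held a fixed fraction of its predicted value. The loss counts the doublings that remain. The dual value decides how expensive a recommendation the algorithm can afford to follow.

Call a function $\beta$ on solutions, with $w\cdot X\le\beta(X)\le\infty$, *$\varepsilon$-admissible* if for every $b>0$ there is a vector $q\ge0$ such that
$$w\cdot q\le b\qquad\text{and}\qquad \ell(X,q)\le\frac b{1-\varepsilon}+\ln\frac2\varepsilon\;w\cdot X\quad\text{whenever }\beta(X)\le b. \tag{2}$$
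This is our analogue of Kraft's inequality. For example, if solutions are single sets of unit cost and $d$ is very large, it says that roughly $e^b$ of them at most can be promised cost $b$.

**Theorem 1 (Universality).** *Let $\varepsilon\in(0,\frac12]$.*

*(a) The guarantee of every online algorithm is $\varepsilon$-admissible.*

*(b) For every $\varepsilon$-admissible $\beta$ there is a prediction with which Algorithm 2 satisfies*
$$B_{\mathcal{PDLA}}(X)\le(1+O(\varepsilon))\,\beta(X)+O\!\left(\ln\tfrac1\varepsilon\right)w\cdot X\qquad\text{for all }X.$$

*In particular, (1) holds.*

The theorem follows from two matching bounds.

**Lemma 2 (Cost of PDLA).** *For every prediction $q$, every $b\ge0$ and every $X\in\mathbb R^m_{\ge0}$ feasible for $\mathcal I$,*
$$c_{\mathcal{PDLA}}(\mathcal I)\le(1+6\varepsilon)\Big(\varepsilon b+\ell(X,q(b))+\big(1+3\ln\tfrac1\varepsilon\big)\,w\cdot X\Big).$$

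Taking $b=0$ shows that Algorithm 2 is $(1+6\varepsilon)(\ln d+1+3\ln\frac1\varepsilon)$-robust whatever the prediction.

**Lemma 3 (Optimality bound).** *For every online algorithm, every finitely supported $\pi$ with mean $\mu$, and every $\varepsilon\in(0,1)$,*
$$\max_{X\in\operatorname{supp}\pi}B_{\mathcal{ALG}}(X)\ge(1-\varepsilon)\Big(H(\pi)-\ln\frac2\varepsilon\;w\cdot\mu\Big).$$

*Proof sketch.* The classical lower bound discards $d$ interchangeable sets in random order. We replace these sets by $d$ samples from $\pi$, which creates two difficulties. Samples overlap, so money spent on a discarded sample may be reused. Moreover, at any moment some samples may be much cheaper to follow than others.

We handle overlap by giving each variable at most one owner. A sample acquires its rare variables early and its common variables late, so that conflicts are unlikely. We handle unequal costs by giving each sample its own clock, running at a speed inversely proportional to the cost of what it owns. Cheap samples are then discarded faster, and every way of covering wastes money at expected rate at least $1$. The expected duration of the process is about $H(\pi)$. Appendix B gives the full proof. ∎

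Lemma 2 is a charging argument. Part (a) of Theorem 1 follows from Lemma 3 by minimax, and part (b) by summing the vectors of (2) over a geometric sequence of budgets. See Appendix A.

## 3 Many predictions and learned predictions

**Families of predictions.** Suppose we are given a nonempty family $K$ of predicted solutions, with $W=\sup_{X\in K}w\cdot X\in(0,\infty)$. The best cost that can be promised whenever some member is feasible is
$$V(K)=\inf_{\mathcal{ALG}}\ \sup_{X\in K}B_{\mathcal{ALG}}(X).$$
Let $H(K)$ be the supremum of $H(\pi)$ over finitely supported $\pi$ on $K$. For $K\subseteq\{0,1\}^m$ this is
$$H(K)=\max_{p\in\operatorname{conv}K}\ \sum_iw_ip_i\ln^+\frac1{p_i+1/d}.$$

**Theorem 4.** *For every such family,*
$$|V(K)-H(K)|=O\big(W\ln(2+H(K)/W)\big).$$
*Algorithm 2 attains the upper bound with a single vector as its prediction. If $K\subseteq\{0,1\}^m$ and nonnegative linear functions can be maximized over $K$ in polynomial time, such a vector can be found in polynomial time.*

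For $k$ disjoint covers of cost $W$, the entropy is $W\ln\min\{k,d\}+O(W)$, in agreement with the worst-case bound of [3]. Theorem 4 gives the answer for every other pattern of costs and overlaps, and for exponentially large families.

It also gives tight smoothness bounds. With unit costs, let $K$ consist of the covers obtained by adding $\eta\geq1$ sets to a predicted cover $\mathcal A$. Then
$$V(K)=\Theta\Big(|\mathcal A|+\eta+\eta\ln\min\Big\{d,\frac{m-|\mathcal A|}\eta\Big\}\Big).$$

**Learning the prediction.** Now suppose the optimal solution is drawn from a distribution $\pi$, and the instance is otherwise adversarial. An algorithm that knows $\pi$ can at best achieve $V(\pi)=\inf_{\mathcal{ALG}}\mathbb E_{X\sim\pi}B_{\mathcal{ALG}}(X)$.

**Theorem 5.** *Let $\pi$ be finitely supported on solutions of cost at most $W$, where $W>0$. Then*
$$|V(\pi)-H(\pi)|=O\big(W\ln(2+H(\pi)/W)\big).$$
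*If the prediction of Algorithm 2 is the average of $d$ independent samples from $\pi$, then, in expectation over the samples and a fresh $X\sim\pi$,*
$$\mathbb E\,B_{\mathcal{PDLA}}(X)\le(1+O(\varepsilon))\,V(\pi)+O\!\left(W\ln\tfrac1\varepsilon\right).$$

For set cover, $H(\pi)$ depends only on the probability that each set belongs to the optimum. Correlations between sets are therefore worth only a lower-order term. Both theorems are proved in Appendix C.

## 4 Set cover with penalties

In this variant each element $e$ arrives with a finite penalty $c_e>0$. Let $\mathcal F(e)$ be the sets that contain $e$, and let $x(e)=\sum_{i\in\mathcal F(e)}x_i$. After raising $x$, the algorithm pays $c_e\max\{0,1-x(e)\}$. With one set, this is ski rental.

For $X\in\{0,1\}^m$, let $\operatorname{pen}(X,\mathcal I)$ be the total penalty of the elements that $X$ misses. A function $\beta:\{0,1\}^m\to[0,\infty]$ is *achievable* if some algorithm has expected total cost at most $\beta(X)+\operatorname{pen}(X,\mathcal I)$ for all $X$ and $\mathcal I$.

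> **Algorithm 3: PDLA with penalties.** Input: $q\in[0,1]^m$. Initialize $x\leftarrow q$.
> When $e$ arrives, while $x(e)<1$ and $y_e<c_e$:
> - *Primal update.* Raise each $x_i$ with $i\in\mathcal F(e)$ at rate $x_i/w_i$.
> - *Dual update.* Raise $y_e$ at rate $1$.

**Theorem 6 (Exact universality).** *A function $\beta$ is achievable if and only if some $q\in[0,1]^m$ satisfies*
$$\beta(X)\ge w\cdot q+\sum_{i:X_i=1}w_i\ln\frac1{q_i}\qquad\text{for all }X.$$
*In that case Algorithm 3 achieves $\beta$.*

*Proof sketch.* Sufficiency is the usual primal-dual analysis. For necessity, we reveal a random solution slowly, and charge a small rent for a set whenever its conditional probability reaches a new maximum. The rents make buying no better than renting. See Appendix D. ∎

## 5 Integral set cover

For deterministic algorithms that buy whole sets, the prediction is a sequence $(\mathcal A_k)_{k\in\mathbb Z}$ of collections of sets. We combine it with the primal-dual rule of Bar-Yehuda and Even [6].

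> **Algorithm 4: PDLA for integral set cover.** At the first element, start phase $k=\lceil\log_2\min_iw_i\rceil$.
> - At the start of phase $k$, buy $\mathcal A_k$ and reset the dual to zero.
> - For an uncovered element $e$, raise $y_e$ until a set $i\in\mathcal F(e)$ is tight, meaning that its elements have total dual value $w_i$. Buy that set.
> - If the dual value reaches $2^k/d$ while no set of $\mathcal F(e)$ is tight, start phase $k+1$ and process $e$ again.

**Theorem 7.** *For every deterministic integral algorithm $\mathcal{ALG}$ there is a prediction with which the guarantee of Algorithm 4 is at most $8B_{\mathcal{ALG}}(X)$ for all $X\in\{0,1\}^m$.*

*Proof sketch.* A deterministic algorithm can be forced to buy the union of any $d$ solutions while one of them stays feasible. A greedily chosen union is then a good prediction. See Appendix D. ∎

## 6 Future Directions

The main model left open is randomized integral set cover. Lemma 3 applies to it, but online rounding [1] loses a factor logarithmic in the number of elements. It would also be interesting to characterize the achievable guarantees for hard constraints when ratios are close to $1$. Further questions concern advice that arrives over time, and nonlinear objectives such as the makespan.

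## Broader Impact

This work is theoretical. It suggests that a predictor for a covering problem should output a probability for each set and be trained with a cost-weighted logarithmic loss.

## A Missing proofs for the universal method

The following facts are immediate from the definition. The loss $\ell(X,q)$ is continuous, convex and nonincreasing in $q$. It is at most $(w\cdot X)\ln d$, and
$$\ell(X,\theta q)\le\ell(X,q)+(w\cdot X)\ln\tfrac1\theta\qquad(0<\theta\le1). \tag{3}$$

*Proof of Lemma 2.* We use the dual value as time $t$, and write $p(t)=\varepsilon^2q(t/\varepsilon)$. The rates are Lipschitz in $x$ and monotone in $t$, so the trajectory is well defined and absolutely continuous. Each loop ends, because its variables grow at rates bounded away from zero. Let $Y$ be the final time.

*Primal cost.* Consider the growth of $x_i$ at times when $x_i<p_i(t)$. At such times $x_i<p_i(Y)$, so this growth totals at most $p_i(Y)$. Over all $i$ it costs at most $w\cdot p(Y)\le\varepsilon Y$. The remaining growth costs at rate at most $a\cdot x+d\cdot\varepsilon/d\le1+\varepsilon$. Hence
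$$c_{\mathcal{PDLA}}(\mathcal I)\le(1+2\varepsilon)Y. \tag{4}$$

*Charging the dual to $X$.* At time $t$, with current row $a$, put $s_i(t)=\min\{1,a_iX_i\}$. Feasibility of $X$ gives $\sum_is_i(t)\ge1$. The indices with $x_i\ge X_i/\varepsilon$ contribute at most $\varepsilon\,a\cdot x\le\varepsilon$ to this sum. Therefore
$$\sum_{i:\,x_i(t)<X_i/\varepsilon}s_i(t)\ge1-\varepsilon. \tag{5}$$

Fix $i$ with $X_i>0$, and let $z_i=x_i/X_i$ and $\gamma_i=q_i(b)/X_i+1/d$. For $t\ge\varepsilon b$ we have $p_i(t)\ge\varepsilon^2q_i(b)$. If $a_i>0$, then $a_i\ge s_i/X_i$ and $1\ge s_i$ give
$$w_iX_i\frac{dz_i}{dt}\ \ge\ s_i\Big(\max\Big\{z_i,\frac{\varepsilon^2q_i(b)}{X_i}\Big\}+\frac\varepsilon d\Big)\ \ge\ s_i\max\{z_i,\varepsilon^2\gamma_i\}.$$
This also holds if $a_i=0$, since then $s_i=0$. The integral of $s_i$ over the times $t\ge\varepsilon b$ with $z_i<1/\varepsilon$ is thus at most
$$w_iX_i\int_0^{1/\varepsilon}\frac{dz}{\max\{z,\varepsilon^2\gamma_i\}}\ \le\ w_iX_i\Big(1+3\ln\frac1\varepsilon+\ln^+\frac1{\gamma_i}\Big).$$
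Summing over $i$ and using (5),
$$(1-\varepsilon)(Y-\varepsilon b)\le\ell(X,q(b))+\big(1+3\ln\tfrac1\varepsilon\big)\,w\cdot X.$$
The lemma follows from (4), since $\frac{1+2\varepsilon}{1-\varepsilon}\le1+6\varepsilon$ for $\varepsilon\le\frac12$. ∎

*Proof of Theorem 1.* (a) Fix $b>0$. Let $K=\{X:B_{\mathcal{ALG}}(X)\le b\}$ and $Q=\{q\ge0:w\cdot q\le b\}$. For $X\in K$ define
$$F_X(q)=\ell(X,q)-\ln\frac2\varepsilon\;w\cdot X-\frac b{1-\varepsilon}.$$
Let $\pi$ be finitely supported on $K$. Its mean $\mu$ lies in $Q$, because $w\cdot X\le B_{\mathcal{ALG}}(X)\le b$ on $K$. Lemma 3 gives $\mathbb E_\pi F_X(\mu)\le0$. By Lemma 8, a single $q\in Q$ has $F_X(q)\le0$ for all $X\in K$. This is (2).

(b) For $k\in\mathbb Z$, let $b_k=(1+\varepsilon)^k$, and let $q^k$ satisfy (2) with $b=b_k$. Define
$$q(b)=\frac\varepsilon2\sum_{k:\,b_k\le b}q^k.$$
This map is nondecreasing, and $w\cdot q(b)\le\frac\varepsilon2\cdot\frac{1+\varepsilon}\varepsilon\,b\le b$. So it is a prediction.

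The claim is trivial if $X=0$ or $\beta(X)=\infty$. Otherwise choose $k$ with $\beta(X)\le b_k\le(1+\varepsilon)\beta(X)$. Since $q(b_k)\ge\frac\varepsilon2q^k$, inequalities (2) and (3) give
$$\ell(X,q(b_k))\le\frac{b_k}{1-\varepsilon}+2\ln\frac2\varepsilon\;w\cdot X.$$
Lemma 2 with $b=b_k$ completes the proof. ∎

## B Optimality bound

*Proof of Lemma 3.* Put $\theta_i(X)=\varepsilon X_i/\mu_i$, with $\theta_i=0$ if $\mu_i=0$. Then $\mathbb E_\pi\theta_i(X)\le\varepsilon$. We construct a random instance that does not depend on the algorithm.

**The elimination process.** There are $d$ *candidates*. Candidate $k$ holds a sample $X^k\sim\pi$ and coins $\xi_{k,1},\dots,\xi_{k,d}\in\{0,1\}$ with $\Pr[\xi_{k,n}=1]=1/n$. All samples and coins are independent. Each candidate passes through *stages* $n=d,d-1,\dots$ according to three rules.

1. On entering stage $n$, candidate $k$ becomes the owner of every variable $i$ that has no owner yet and satisfies $\theta_i(X^k)\ge n$. Ownership is permanent, even after elimination.
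2. Let $O_{k,n}$ be the set of all variables it now owns, and let $r_{k,n}=\sum_{i\in O_{k,n}}w_iX^k_i$. The stage lasts $r_{k,n}/n$ units of time, possibly zero.
3. When the stage ends, the coin $\xi_{k,n}$ is inspected. If it equals $1$, the candidate is eliminated. Otherwise the candidate enters stage $n-1$.

All candidates enter stage $d$ at time $0$. Events are processed one at a time in chronological order, with ties going to the smallest $k$.

Candidate $k$ is eliminated in stage $u_k=\max\{n:\xi_{k,n}=1\}$. We have $\Pr[u_k=n]=\frac1n\prod_{j=n+1}^d(1-\frac1j)=\frac1d$, so the $u_k$ are independent and uniform on $\{1,\dots,d\}$. Let $T$ be the time of the last elimination.

**The instance.** The event times divide $[0,T]$ into finitely many intervals of positive length. During such an interval, each surviving candidate $k$ is in a stage $n_k$ of positive duration, so $O_{k,n_k}\ne\emptyset$. In this interval we present, in a fixed order, all the constraints
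$$\sum_{k\text{ surviving}}\frac{x_{i_k}}{X^k_{i_k}}\ge1,\qquad i_k\in O_{k,n_k}. \tag{6}$$
The indices $i_k$ are distinct, and $X^k_{i_k}>0$ by rule 1. Each row has at most $d$ nonzero entries, and it is a $0/1$ row if the samples are $0/1$ vectors.

A candidate eliminated at time $T$ takes part in every constraint, and its sample makes its own term equal to $1$. The instance therefore has a feasible solution in $\operatorname{supp}\pi$, and
$$\max_{X\in\operatorname{supp}\pi}B_{\mathcal{ALG}}(X)\ge\mathbb E\,c_{\mathcal{ALG}}. \tag{7}$$

**The expected cost is at least $\mathbb E\,T$.** Let $Z_{k,n}$ be the value of $\sum_{i\in O_{k,n}}w_ix_i$ just before $\xi_{k,n}$ is inspected. Set $Z_{k,n}=0$ if the stage is never reached. Different candidates own disjoint sets and $x$ never decreases, so
$$c_{\mathcal{ALG}}\ge\sum_kZ_{k,u_k}=\sum_{k,n}\xi_{k,n}Z_{k,n}.$$
Nothing depends on $\xi_{k,n}$ before it is inspected. Hence $Z_{k,n}$ is a function of the samples, the other coins and the algorithm's own randomness, and it is independent of $\xi_{k,n}$. It follows that
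$$\mathbb E\,c_{\mathcal{ALG}}\ge\mathbb E\sum_{k,n}\frac{Z_{k,n}}n.$$

For $t$ inside one of the intervals and $k$ surviving, let $\alpha_k(t)=\min_{i\in O_{k,n_k}}x_i/X^k_i$, evaluated after the constraints of that interval have been served. Choosing the minimizing indices in (6) shows that $\sum_k\alpha_k(t)\ge1$.

Throughout stage $n$ of candidate $k$ we have $Z_{k,n}\ge r_{k,n}\alpha_k(t)$. The stage has length $r_{k,n}/n$, so $Z_{k,n}/n$ is at least the integral of $\alpha_k$ over the stage. Summing over all stages gives
$$\mathbb E\,c_{\mathcal{ALG}}\ \ge\ \mathbb E\int_0^T\sum_{k\text{ surviving}}\alpha_k(t)\,dt\ \ge\ \mathbb E\,T. \tag{8}$$

**The process lasts long.** Let $s=\min_ku_k$, and let $k^*$ be the smallest index attaining this minimum. Then $X^*=X^{k^*}$ has law $\pi$ and is independent of $s$. Also
$$\mathbb E\,s=\sum_{j=0}^{d-1}(1-j/d)^d\le\sum_{j\ge0}e^{-j}<2.$$

Condition on $k^*$, $s$ and $X^*$, and fix a variable $i$. Another candidate $k$ can ever own $i$ only if $u_k\le\theta_i(X^k)$. Under the conditioning, $X^k$ still has law $\pi$. The variable $u_k$ is independent of it, and is uniform on $\{s,\dots,d\}$ or on $\{s+1,\dots,d\}$. In both cases $\Pr[u_k\le\theta]\le\theta/d$ for every $\theta\ge0$. So $u_k\le\theta_i(X^k)$ has conditional probability at most $\varepsilon/d$.

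By a union bound, with conditional probability at least $1-\varepsilon$ no candidate other than $k^*$ ever owns $i$. In that case $k^*$ owns $i$ in every stage $n$ with
$$s\le n\le M_i:=\min\{d,\theta_i(X^*)\}.$$
Variable $i$ then contributes at least
$$w_iX^*_i\sum_{s\le n\le M_i}\frac1n\ \ge\ w_iX_i^*\ln^+\frac{M_i}s$$
to the lifetime of $k^*$, and this lifetime is at most $T$.

The function $s\mapsto\ln^+(M/s)$ is convex and nonincreasing. Summing over $i$ and applying Jensen's inequality to $s$, we obtain
$$\mathbb E\,T\ge(1-\varepsilon)\sum_iw_i\,\mathbb E\Big[X^*_i\ln^+\frac{M_i}2\Big].$$
Whenever $X_i^*>0$ we have $M_i\ge\varepsilon X^*_i/(\mu_i+X^*_i/d)$. Therefore
$$\mathbb E\,T\ge(1-\varepsilon)\Big(H(\pi)-\ln\frac2\varepsilon\;w\cdot\mu\Big).$$
Together with (7) and (8), this proves the lemma. ∎

## C Missing proofs for many predictions and learned predictions

Suppose the prediction is a single vector $q$ with $w\cdot q\le W$, and that $w\cdot X\le W$. Lemma 2 with $b=w\cdot q$ gives
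$$B_{\mathcal{PDLA}}(X)\le(1+6\varepsilon)\,\ell(X,q)+O\!\left(W\ln\tfrac1\varepsilon\right). \tag{9}$$

*Proof of Theorem 4.* Let $\varepsilon=1/(2+H(K)/W)$, so that $\varepsilon H(K)\le W$. Lemma 3 gives $V(K)\ge H(K)-W-W\ln\frac2\varepsilon$.

For the upper bound, apply Lemma 8 to $F_X(q)=\ell(X,q)-H(K)$ on $Q=\{q\ge0:w\cdot q\le W\}$. Its hypothesis holds at the mean of $\pi$, by the definition of $H(K)$. We obtain $q\in Q$ with $\ell(X,q)\le H(K)$ for all $X\in K$, and (9) applies.

Now let $K\subseteq\{0,1\}^m$. Then $\ell(X,q)=\sum_iX_i\,w_i\ln^+\frac1{q_i+1/d}$ is a nonnegative linear function of $X$. One maximization over $K$ therefore gives the value and a subgradient of the convex function $g(q)=\max_{X\in K}\ell(X,q)$. This function is $dw_i$-Lipschitz in $q_i$. The ellipsoid method [12] finds $q\in Q$ with $g(q)\le H(K)+W$ in polynomial time, and we apply (9) with $\varepsilon=1/(2+g(q)/W)$. ∎

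*Proof of Theorem 5.* Write $h=H(\pi)/W$. The upper bound on $V(\pi)$ is (9) with $q=\mu$ and $\varepsilon=1/(2+h)$.

*Lower bound.* Take an algorithm with $\mathbb E_\pi B_{\mathcal{ALG}}(X)=\rho W<\infty$. Let $G=1+\lfloor B_{\mathcal{ALG}}(X)/W\rfloor$, so that $\mathbb E\,G\le\rho+1$. For each $k$ with $g_k=\Pr[G=k]>0$, let $\pi_k$ be the law of $X$ given $G=k$, and let $\mu^k$ be its mean. Lemma 3, with parameter $\delta=1/(\rho+2)$, gives
$$H(\pi_k)\le\frac{kW}{1-\delta}+W\ln\frac2\delta.$$
Since $\mu\ge g_k\mu^k$, inequality (3) gives $\ell(X,\mu)\le\ell(X,\mu^k)+W\ln\frac1{g_k}$. Averaging over $k$,
$$h\le\frac{\rho+1}{1-\delta}+\ln\frac2\delta+\sum_kg_k\ln\frac1{g_k}.$$
Among laws on the positive integers with a given mean, the geometric law has the largest Shannon entropy. The last sum is therefore at most $1+\ln(\rho+1)$, and
$$h\le\rho+2\ln(\rho+2)+4. \tag{10}$$
By continuity, (10) also holds for $\rho=V(\pi)/W$. Either $\rho\ge h$, or (10) gives $\rho\ge h-2\ln(h+2)-4$. This proves the first claim.

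*Sampling.* Let $X^1,\dots,X^d$ be the samples and $\hat q$ their average. Put $S_i=X_i+X_i^1+\dots+X_i^d$, so that $\hat q_i+X_i/d=S_i/d$. For $X_i>0$,
$$\ln^+\frac{X_i}{S_i/d}\ \le\ \ln^+\frac{X_i}{\mu_i+X_i/d}+\ln^+\frac{d\mu_i+X_i}{S_i}\ \le\ \ln^+\frac{X_i}{\mu_i+X_i/d}+\frac{d\mu_i}{S_i}.$$
By symmetry of the $d+1$ vectors, $\mathbb E[X_i/S_i]\le\frac1{d+1}$, with the convention $0/0=0$. Hence $\mathbb E\,\ell(X,\hat q)\le H(\pi)+W$. Inequality (10) implies $H(\pi)\le(1+\varepsilon)V(\pi)+O(W\ln\frac1\varepsilon)$, and (9) completes the proof. ∎

## D Missing proofs for penalties and integral covers

*Proof of Theorem 6.* Write $L(X,q)=w\cdot q+\sum_{i:X_i=1}w_i\ln(1/q_i)$, with $\ln(1/0)=\infty$.

*Sufficiency.* An element that is already covered costs nothing. For any other element $e$, let $v\le1$ be the value of $x(e)$ when its loop ends. The purchases in this loop cost at most $vy_e$. Either $v=1$ or $y_e=c_e$, so the penalty paid is $(1-v)y_e$. The total cost is thus at most $w\cdot q+\sum_ey_e$.

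Elements missed by $X$ contribute at most $\operatorname{pen}(X,\mathcal I)$ to $\sum_ey_e$. For each set $i$ we have
$$1\ge x_i=q_i\exp\Big(\frac1{w_i}\sum_{e:\,i\in\mathcal F(e)}y_e\Big),$$
so its elements contribute at most $w_i\ln(1/q_i)$. The cost is therefore at most $L(X,q)+\operatorname{pen}(X,\mathcal I)$.

*Necessity.* Let $\beta$ be achievable and let $K=\{X:\beta(X)<\infty\}$. Take a distribution $\pi$ on $K$ with rational probabilities and mean $p$. Let $N\ge2$ be a multiple of the denominators, and label $N$ balls by solutions in the proportions $\pi$. Run the Moran process: repeatedly choose a uniformly random ordered pair of balls, and copy the label of the first onto the second. Almost surely all balls eventually carry one label $X$, and $X\sim\pi$ by symmetry.

The number $N_i$ of balls whose label contains set $i$ is a martingale with steps in $\{-1,0,1\}$. It starts at $Np_i$ and ends at $NX_i$. For each $i$ with $p_i>0$ and each integer $k\in[Np_i,N]$, consider the first time, if any, at which $N_i=k$. At that time we present an element contained only in set $i$, with penalty
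$$c_{i,k}=\frac{w_i}{k+1}\quad(k<N),\qquad c_{i,N}=w_i.$$
Let $x_{i,k}$ be the value of $x_i$ just after this element is served, or $0$ if it never appears.

By optional stopping, given the history when this element appears, $N_i$ never exceeds $k$ with probability $c_{i,k}/w_i$. The events that the overall maximum of $N_i$ equals $k$ are disjoint for different $k$. Hence the expected amount spent on set $i$ is at least $\sum_kc_{i,k}\mathbb E\,x_{i,k}$.

Each presented element also incurs a penalty of at least $c_{i,k}(1-x_{i,k})$. Adding the two bounds, the expected cost is at least the expected sum of all presented penalties. If $X_i=1$, every element planned for set $i$ is presented. Subtracting $\operatorname{pen}(X,\mathcal I)$ therefore gives
$$\mathbb E_\pi\beta(X)\ \ge\ \sum_{i:\,p_i>0}w_ip_i\Big(1+\sum_{k=Np_i+1}^N\frac1k\Big).$$
As $N\to\infty$, the right side tends to $\sum_iw_ip_i(1+\ln\frac1{p_i})=\mathbb E_\pi L(X,p)$. By continuity, $\mathbb E_\pi\beta(X)\ge\mathbb E_\pi L(X,p)$ for every $\pi$ on $K$. Lemma 8, applied to $F_X(q)=L(X,q)-\beta(X)$ on $[0,1]^m$, gives the required $q$. ∎

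*Proof of Theorem 7.* We identify solutions with collections of sets. Fix $k$ and let $K=\{X:B_{\mathcal{ALG}}(X)\le2^k\}$, which contains the empty solution.

We first claim that any $X^1,\dots,X^d\in K$ have a union of cost at most $2^k$. While some $X^j$ is not completely bought, choose one unbought set from each such $X^j$, and present an element contained in exactly the chosen sets. Each element forces a purchase, so the algorithm eventually buys the whole union. A solution that contributed to the last element contributed to all earlier ones, so it is feasible. This proves the claim.

Now choose $X^1,\dots,X^d\in K$ greedily, each maximizing the cost that it adds to the union of the previous ones. Let $\mathcal A_k$ be their union. For any $X\in K$, each of the $d$ increments is at least $w(X\setminus\mathcal A_k)$. Hence
$$w(\mathcal A_k)\le2^k\qquad\text{and}\qquad w(X\setminus\mathcal A_k)\le2^k/d\quad\text{for all }X\in K.$$

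Each element lies in at most $d$ sets, so the tight sets bought in phase $k$ cost at most $d\cdot2^k/d$. The whole phase thus costs at most $2^{k+1}$.

Let $X\neq\emptyset$ be feasible, and put $k=\lceil\log_2B_{\mathcal{ALG}}(X)\rceil$. This is at least the index of the first phase. Every element whose dual is raised in phase $k$ is missed by $\mathcal A_k$, so it lies in a set of $X\setminus\mathcal A_k$. By weak duality, any feasible dual supported on such elements has value at most $2^k/d$. If phase $k$ ended, the current $y_e$ could be raised slightly further without violating feasibility, which would contradict this bound. The total cost is therefore at most $\sum_{j\le k}2^{j+1}=2^{k+2}\le8B_{\mathcal{ALG}}(X)$. ∎

## E Technical lemma

The following form of the minimax theorem is standard (see [10]). We include the proof because the family may be infinite and the functions may take the value $\infty$.

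**Lemma 8.** *Let $Q\subseteq\mathbb R^m$ be nonempty, compact and convex. For $X\in K$, let $F_X:Q\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous. Suppose that for every finitely supported $\pi$ on $K$, some $q\in Q$ satisfies $\mathbb E_\pi F_X(q)\le0$. Then some $q\in Q$ satisfies $F_X(q)\le0$ for all $X\in K$.*

*Proof.* The sets $\{q:F_X(q)\le0\}$ are closed, so by compactness we may assume that $K$ is finite and nonempty. Let
$$C=\{z\in\mathbb R^K:\text{ some }q\in Q\text{ has }F_X(q)\le z_X\text{ for all }X\in K\}.$$
This set is convex and upward closed. By compactness and lower semicontinuity, it is closed and bounded below. It is nonempty by the hypothesis for the uniform distribution.

Suppose $0\notin C$. Strict separation gives a vector $\pi$ with $\inf_{z\in C}\pi\cdot z>0$. Since $C$ is upward closed, $\pi\ge0$, and we normalize it to a distribution. Since $C$ is bounded below, we may perturb $\pi$ to have full support while keeping the infimum positive. The hypothesis then gives a point $z\in C$ with $\pi\cdot z\le0$, a contradiction. ∎
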